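# Recursive feasibility of economic model predictive control for snake robots with higher-order joint constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonhoff et al. proved that economic model predictive control (MPC) without terminal conditions is recursively feasible, for any cost, if the constrained states form box-constrained double integrators and the horizon exceeds the braking time. We extend this result to discrete-time chains of $n$ integrators with symmetric bounds on every state and on the input. For $n=2$ we find the shortest horizon exactly. For $n=3$ we give an explicit horizon that is valid for all bounds and sampling times. For arbitrary $n$ we give an explicit horizon, provided that the ratios of consecutive bounds fall into well-separated groups of at most two. Some condition is needed from order four on: for $n=4$ there is an open set of bounds for which no horizon works at any sufficiently small sampling time. For $n\ge5$, our horizon estimate fails as soon as one group of three is allowed.

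## I. Introduction

Economic MPC allows a snake robot to find its gait online. Since the gait is not known beforehand, it is natural to omit terminal conditions, and one must then prove that the optimization problem remains feasible. Nonhoff, Köhler, Kohl, Pettersen and Allgöwer [1, Lemma 4] did so for joints with bounded position, velocity and acceleration. Their condition $N_p>\lceil v_{\phi,\max}/(T_su_{\max})\rceil$ on the horizon covers every cost and every feasible initial state. It does not cover drives that also limit the jerk or higher derivatives.

A guarantee of this kind amounts to finite determination of the maximal control invariant set [2], which can fail for linear systems. General results without terminal constraints use stabilizing costs, and they apply to compact subsets of the interior of this set [3] or to sublevel sets of the value function [4]. Braking rules are known for joints of order two [5] and three [6], and invariant sets for integrators are constructed in [7]. At higher order, optimal trajectories can chatter along the constraints [8], [9], which obstructs the explicit braking argument of [1]. We are not aware of an earlier explicit horizon bound of the type in [1] for $n\ge3$.

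This work obtains such bounds from the Lagrange multipliers of the feasibility problem. Let $M_j$ bound the $j$-th derivative, let $\tau_j=M_j/M_{j+1}$, and let $b_j=\tau_j/T_s$, so that the condition of [1] reads $N_p>\lceil b_1\rceil$.

- For $n=3$, every $N_p>\max\{b_1+\frac32b_2+3,\,4b_2\}$ works. This is optimal within four steps if $\frac52b_2+1\le b_1\le 2b_0-\frac32b_2$ (Theorem 6).
- For any $n\ge3$, every $N_p>224\max\{b_1,b_2\}+2n$ works if the $\tau_j$ form consecutive groups of at most two that decrease by a factor $\kappa\ge120$ from group to group. If the first group is $\{\tau_0,\tau_1\}$, we determine the shortest horizon up to a factor $1+284/\kappa$ and $O(n)$ steps (Theorem 10).
- The grouping assumption cannot be dropped for $n\ge4$, and the group size cannot be increased for $n\ge5$ (Theorems 12 and 13).

The negative results were suggested by Landau's problem on the half-line, whose extremal functions change character at order four [10]. They also use the cubic Euler spline and the third-order Kolmogorov–Shilov inequalities [11].

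Section II describes the model and Section III the MPC scheme. Section IV contains the analysis, Section V evaluates the bounds for the robot of [1], and Section VI concludes.

*Notation:* Intervals of time indices contain integers only. We write $s_+=\max\{s,0\}$ and $\Delta f(k)=f(k+1)-f(k)$. A sequence or function is $L$-antiperiodic if $f(\cdot+L)=-f$.

## II. Problem Setup

Let $n\ge2$ and let $T_s>0$ be the sampling time. Each joint obeys

$$\xi_j(k+1)=\xi_j(k)+T_s\xi_{j+1}(k),\qquad 0\le j<n, \tag{1}$$

with state $(\xi_0,\dots,\xi_{n-1})$, input $\xi_n$ and constraints

$$|\xi_j(k)|\le M_j,\qquad 0\le j\le n, \tag{2}$$

where $0<M_j<\infty$. The remaining states of the robot are unconstrained and may have arbitrary, everywhere defined dynamics. The model of [1] is the case $n=2$ with $(M_0,M_1,M_2)=(\phi_{\max},v_{\phi,\max},u_{\max})$.

We remove $T_s$ from (1) by setting

$$z_j=T_s^j\xi_j,\qquad m_j=T_s^jM_j,\qquad\text{so that}\qquad z_{j+1}=\Delta z_j,\qquad b_j=\frac{m_j}{m_{j+1}}. \tag{3}$$

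We also define $\beta_j=\min\{b_{j+1},\,2\sqrt{b_jb_{j+1}}\}$ for $j\le n-2$.

*Remark 1:* The constraints do not couple the joints, so it suffices to study one joint. If the joints have different bounds, the largest of their horizons applies.

## III. Economic MPC Scheme

Let $J$ be any cost function and $N_p\ge1$. At time $t$, the following problem is solved and the first input is applied.

*Problem 1:* Given the robot state $x(t)$, minimize $J(x(t),\boldsymbol u)$ over input sequences $\boldsymbol u$ of length $N_p$. The constraints are the dynamics, the state bounds in (2) at the prediction steps $0,\dots,N_p$, and the input bound at the steps $0,\dots,N_p-1$.

We call Problem 1 *recursively feasible* if applying the first element of any feasible sequence leads to a feasible problem at the next time. This is the cost-independent property established in [1].

A joint trajectory is *$N$-admissible* if it satisfies the constraints of Problem 1 with horizon $N$. Let $\mathcal F_N$, $0\le N\le\infty$, be the set of initial states of such trajectories, and let

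$$N^*=\inf\{N:\mathcal F_N=\mathcal F_{N+1}\}\in\{0,1,\dots,\infty\}.$$

The following fact is standard, see [2].

**Lemma 2:** If $N_p>N^*$, then Problem 1 is recursively feasible. If $N_p<N^*$, there is a feasible initial state from which the closed loop loses feasibility for every cost.

*Proof.* The set $\mathcal F_{N+1}$ consists of the states in $\mathcal F_0$ that an admissible input moves into $\mathcal F_N$. Hence the sets decrease strictly up to the index $N^*$ and are constant afterwards. By compactness, their intersection is $\mathcal F_\infty$. If $N_p>N^*$, the successor state lies in $\mathcal F_{N_p-1}=\mathcal F_{N_p}$. If $N_p<N^*$, take any state in $\mathcal F_{N_p}\setminus\mathcal F_\infty$. ∎

## IV. Analysis of the Closed Loop

### A. Multipliers

We bound $N^*$ by showing that the multipliers of an extremal trajectory vanish after a bounded time.

Let $z$ be $N$-admissible. Numbers $\mu_j(k)$, one for each constraint, are *multipliers* for $z$ if $\mu_j(k)z_j(k)=m_j|\mu_j(k)|$ and if the linear form $\Lambda(\tilde z)=\sum_{j,k}\mu_j(k)\tilde z_j(k)$ depends only on the initial state of the trajectory $\tilde z$. Define

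$$q_0\equiv0,\qquad q_{j+1}(k)=\sum_{l=k+1}^N\big(q_j(l)+\mu_j(l)\big),\qquad 0\le j<n. \tag{4}$$

Thus $q_j(k)=0$ for $k\ge N$, and $q_{j+1}(N-1)=\mu_j(N)$. The coefficient of the input $\tilde z_n(k)$ in $\Lambda$ is $\mu_n(k)+q_n(k)$, so $\mu_n=-q_n$. Consequently,

$$q_n(k)>0\ \Longrightarrow\ z_n(k)=-m_n, \tag{5}$$

and, for $j<n$ and $1\le k\le N$,

$$z_j(k)>-m_j\ \Longrightarrow\ q_{j+1}(k-1)\ge q_{j+1}(k)+q_j(k). \tag{6}$$

Since $(z,\mu)$ may be replaced by $(-z,-\mu)$, all such statements also hold with the signs reversed.

**Lemma 3:** For every integer $N$ with $1\le N\le N^*$, some $N$-admissible trajectory has multipliers with $\mu_j(N)\ne0$ for some $j<n$.

*Proof.* Fix an initial state in $\mathcal F_{N-1}\setminus\mathcal F_N$. Minimize $\rho$ over the inputs, subject to the constraints of horizon $N$ with $m_j$ replaced by $\rho m_j$. The minimum satisfies $\rho>1$. Linear programming duality gives multipliers for $z/\rho$, where $z$ is optimal, with $\sum m_j|\mu_j(k)|=1$. Hence $\Lambda=\rho$ on every trajectory from the fixed state.

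If all $\mu_j(N)$ vanished, then also $\mu_n(N-1)=-q_n(N-1)=0$. An $(N-1)$-admissible trajectory from this state would then give $\Lambda\le1$. ∎

**Lemma 4:** Let $k\ge1$, $q_{n-1}(k)>0$, and $q_{n-1}\ge0$ on $[k,N]$. Then

$$z_{n-1}(k)=\max\{z_{n-1}(k-1)-m_n,\,-m_{n-1}\}. \tag{7}$$

*Proof.* Otherwise $z_n(k-1)>-m_n$ and $z_{n-1}(k)>-m_{n-1}$. Then (5) gives $q_n(k-1)\le0$, and (6) gives $q_n(k)<0$. Hence $z_n(k)=m_n$, so $z_{n-1}(k+1)>-m_{n-1}$, and (6) gives $q_n(k+1)<0$. Repeating this step contradicts $q_n(N)=0$. ∎

### B. Recursive feasibility for orders two and three

In this subsection we write $(y,v,a)=(z_0,z_1,z_2)$ and $(W,V,A)=(m_0,m_1,m_2)$. For $n=2$, the braking input of [1] yields the exact threshold once the position bound is taken into account.

**Proposition 5:** For $n=2$, Problem 1 is recursively feasible if and only if

$$N_p\ge b_1+1\qquad\text{or}\qquad N_p(N_p+1)\ge4b_0b_1+4.$$

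*Proof.* Scale so that $A=1$, $V=b_1$, $W=b_0b_1$, and let $N=N_p$. Suppose that the state of an $N$-admissible trajectory at time $1$ is not in $\mathcal F_N$. We may assume $v(1)\ge0$.

Apply $v(k+1)=(v(k)-1)_+$ for $k\ge1$. This minimizes $y(k+1)$ while $v(k)>0$ and keeps $y$ constant afterwards, so the trajectory remains $N$-admissible. Therefore $y(N+1)>W$ and $\eta:=v(N)>0$. It follows that $v(k)=N-k+\eta$ on $[1,N]$ and $v(0)\ge N-2+\eta$. Thus $N-1<V$, and summing the velocities gives $N(N+1)/2-2<2W$.

Conversely, if these two inequalities hold, take these velocities with small $\eta>0$, $v(0)=(N-2+\eta)_+$ and $y(N)=W$. This trajectory is $N$-admissible, and its state at time $1$ is not in $\mathcal F_N$. ∎

For $n=3$, braking at one position bound can throw the joint towards the other. The next proof controls this by comparing the rebound with the motion that preceded it.

**Theorem 6:** For $n=3$ and all bounds and sampling times,

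$$N^*\le\max\{b_1+\tfrac32b_2+3,\ 4b_2\}.$$

If $b_2+1\le b_1\le2b_0-\frac32b_2$, then also $N^*\ge b_1+\frac32b_2$.

*Proof.* Scale so that $m_3=1$, $A=b_2$ and $V=b_1A$. Let $2\le N\le N^*$ and apply Lemma 3. If $\mu_2(N)>0$, then $a(N)=A$ and (5) gives $a(N-1)=A+1$. By symmetry $\mu_2(N)=0$, so $\mu_0(N)$ or $\mu_1(N)$ is nonzero. We need two observations.

(a) *Let $t\ge1$, $q_2(k)>0$, $q_2\ge0$ on $[k,N]$, and $q_1\ge0$ on $[t,k]$. Then $q_2>0$ on $[t-1,k]$.*

Indeed, let $k\ge t$. If $v(k)=-V$, then $a(k-1)\le0$, so (7) gives $a(k)<0$ and $v(k+1)<-V$. Hence $v(k)>-V$, and (6) gives $q_2(k-1)>0$. Now repeat with $k-1$.

(b) *Let $t>d\ge1$ and $v(t-1)\le0\le a(t-1)$, and let (7) hold on $[t-1,t+d-2]$. Then*

$$-v(t-1-i)>v(t-1+i),\qquad 1\le i\le d. \tag{8}$$

Indeed, with $c=a(t-1)$, (7) gives $a(t-2)=c+1$. For $0\le l<d$ we obtain

$$a(t-2-l)\ge\max\{c+1-l,-A\}\ge\max\{c-l,-A\}=a(t-1+l),$$

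with strict inequality for $l=0$. Summing over $l<i$ gives (8).

*Case 1: $\mu_0(N)\ne0$ and $\mu_0(N)\mu_1(N)\ge0$.* We may assume $\mu_0(N)>0$. Then $y(N)=W$, $v(N-1)\ge0$ and $q_2(N-1)\ge0$, and (6) gives $q_2(N-2)>0$. Let $t$ be the last index $\ge2$ with $\mu_0(t)<0$, or $t=1$ if there is none. Then $q_1>0$ on $[t,N-1]$. By (a) and Lemma 4, (7) holds on $[\max\{t-1,1\},N-2]$.

If $t=1$, then $a(k)\le-A+(2A-k)_+$ for $k\le N-2$. Let $k_1=\lceil A\rceil$. Either $N\le k_1$, or summation from $k_1$ gives

$$0\le v(N-1)\le V-A(N-1-k_1)+A+A^2/2.$$

In both cases $N\le b_1+\frac32A+3$.

If $t\ge2$, then $y(t)=-W$, so $v(t-1)\le0\le v(t)$ and $c=a(t-1)\ge0$. Let $d=N-t$. The numbers $\max\{c-l,-A\}$, $0\le l<d$, have the sum $v(N-1)-v(t-1)\ge0$. Since $c+1=a(t-2)\le A$, the terms of this sequence equal $c-l$ for $l\le2c+1$. Its first $\lfloor2c\rfloor+2$ terms therefore have a negative sum, and all later terms are negative. Hence $d\le2c+1\le2A$. If $t>d$, summing (8) would give

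$$y(t-1-d)-y(t-1)>y(N)-y(t)=2W.$$

Thus $t\le d$ and $N\le4A$.

*Case 2: otherwise.* We may assume $\mu_1(N)>0\ge\mu_0(N)$. Then $v(N)=V$ and $a(N-1)\ge0$. Let $t$ be the last index $\ge2$ with $\mu_0(t)\ne0$, or $t=1$ if there is none. By (a) and Lemma 4, $a(k-1)=a(k)+1$ on $[\max\{t-1,1\},N-1]$. If $t=1$, this gives $N\le A+1$.

Let $t\ge2$. If $\mu_0(t)>0$, then $t<N$ and $y(t)=W$, so $a(t-1)\le0$. This contradicts $a(t-1)\ge N-t$. Hence $y(t)=-W$ and $v(t-1)\le0$. Put $d=N-t+1\le a(t-2)\le A$. If $t>d$, then (8) gives $-v(t-1-d)>V$. Thus $t\le d$ and $N\le2A$. This proves the upper bound.

For the lower bound, let $N=\lceil b_1+\frac32A\rceil$, so that $N-1\ge2A$. Take $a(k)=\max\{A-k,-A\}$, $v(\lceil A\rceil)=V$ and $y(N-1)=W$. The sequence $v$ is concave with maximum $V$. Moreover, $v(0)\ge V-A-A^2/2>0$ and

$$v(N-1)\ge V+\int_A^{N-1}\max\{A-s,-A\}\,ds=V-A\big(N-1-\tfrac32A\big)>0.$$

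Since $(N-1)V\le2W$, the trajectory is $(N-1)$-admissible. Every trajectory from the same state that respects the bounds on $z_2$ and $z_3$ has at least these accelerations, and hence $y(N)>W$. Therefore $N^*\ge N$. ∎

### C. Recursive feasibility for arbitrary order

Consider a partition of $\{0,\dots,n-1\}$ into consecutive groups $G_1,\dots,G_r$, in increasing order. The bounds are *$\kappa$-separated* for this partition if $\tau_i\ge\kappa\tau_j$ whenever $i\in G_p$ and $j\in G_{p+1}$. Nothing is required within a group, and the condition does not involve $T_s$.

*Assumption 7:* The bounds are $\kappa$-separated, with $\kappa\ge120$, for a partition whose groups have at most two elements.

Let $\varepsilon=40/\kappa\le\frac13$. Fix an $N$-admissible trajectory with multipliers, and let $I_j=[n-j,N-1]$. For an integer $\ell\ge0$, we say that $P_j(\ell)$ holds if, for $\sigma=\pm1$ and every window $[k-\ell,k+\ell]\subseteq I_j$,

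$$\sigma q_j>0\text{ on }[k-\ell,k+\ell]\ \Longrightarrow\ \sigma z_j(k)\le-(1-\varepsilon)m_j.$$

By (5), $P_n(0)$ holds. We pass this approximate bang-bang law down the chain, one group at a time. The tolerance $\varepsilon$ absorbs any chattering.

We use one further symmetry. The time reversal $f_j(k)\mapsto(-1)^jf_j(N+n-1-j-k)$, applied to $f=z$ and $f=q$, maps each $I_j$ onto itself. It preserves the dynamics, the properties $P_j(\ell)$, and (6) together with its sign-reversed form for $k\in I_j$. It also preserves the bound on $z_n$ on $I_n$ and the bounds on $z_j$, $j<n$, on $[n-j-1,N]$. Parts (i) of the next two lemmas use only these facts.

**Lemma 8:** Suppose that $P_{j+1}(\ell)$ holds and $2\ell\le\varepsilon b_j$.

(i) $P_j(2\ell+\lfloor3b_j\rfloor)$ holds.

(ii) If $q_j$ vanishes from $k_0\ge n$ on, then $q_{j+1}$ vanishes from $k_0+5\ell$ on.

*Proof.* Suppose that $n-j\le e\le t\le N$, that $q_j\ge0$ on $[e,t]$, that $z_j(t)>-(1-\varepsilon)m_j$, and that $q_{j+1}(t-1)>0$. If $q_{j+1}>0$ on $[i,t-1]$ with $i\ge e-1$, then $z_{j+1}\le-\frac23m_{j+1}$ at all but at most $2\ell$ of these indices. Hence

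$$z_j(i)\ge z_j(t)-2\ell m_{j+1}+\tfrac23(t-i-2\ell)_+m_{j+1}>-m_j. \tag{9}$$

For $i\ge e$, (6) then gives $q_{j+1}(i-1)>0$. By backward induction, (9) holds for $i=e-1$.

(i) Let $\ell'=2\ell+\lfloor3b_j\rfloor$. Suppose that $q_j>0$ on $[k-\ell',k+\ell']\subseteq I_j$ but $z_j(k)>-(1-\varepsilon)m_j$. By (6), $q_{j+1}(k-1)>0$ or $q_{j+1}(k)<0$. Time reversal, with a sign change for odd $j$, exchanges these cases, so assume the first. Then (9) with $t=k$ and $e=k-\ell'$ gives $z_j(e-1)>m_j$, a contradiction.

(ii) If $\mu_j$ vanishes after $k_0$, there is nothing to prove. Otherwise let $t>k_0$ be the last index with $\mu_j(t)\ne0$, say $\mu_j(t)>0$. Then $q_{j+1}$ vanishes from $t$ on, $q_{j+1}(t-1)>0$, and $z_j(t)=m_j$. Now (9) with $e=k_0+1$ and $z_j(k_0)\le m_j$ gives $t-k_0\le5\ell$. ∎

**Lemma 9:** Suppose that $P_{j+2}(\ell)$ holds and $2\ell\le\varepsilon\min\{b_j,b_{j+1}\}$. Let $\ell'=2\ell+\lfloor3b_{j+1}\rfloor$ and $\ell''=4\ell'+\lfloor6b_j\rfloor$.

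(i) $P_j(\ell'')$ holds.

(ii) If $q_j$ vanishes from $k_0\ge n$ on, then $q_{j+1}$ and $q_{j+2}$ vanish from $k_0+1+11\ell+\lfloor\beta_j/(1-\varepsilon)\rfloor$ on.

*Proof.* Write $(y,v,a)=(z_j,z_{j+1},z_{j+2})$, $W=m_j$ and $V=m_{j+1}$, and scale so that $m_{j+2}=1$. The hypothesis implies

$$6\ell\le V,\qquad 6\ell^2\le\ell V\le\varepsilon W/2. \tag{10}$$

*Claim.* Let $n-j\le e\le i<N$ and $q_j\ge0$ on $[e,i]$, and suppose that

$$q_{j+1}(i)>0,\qquad q_{j+2}(i)\ge0,\qquad v(i)\ge-\ell,\qquad y(i+1)>-W+6\ell^2. \tag{11}$$

Then $y>-W$ on $[e,i]$ and $q_{j+2}>0$ on $[e-1,i-1]$.

We use backward induction on $s\in[e,i]$. Assume that $q_{j+1}(s)>0$, $q_{j+2}(s)\ge0$, and $q_{j+2}>0$ on $[s,i-1]$, which is true for $s=i$. By $P_{j+2}(\ell)$, we have $v(s)\ge v(i)-2\ell>-V$. Hence (6) gives $q_{j+2}(s-1)>0$.

Suppose that $y(s)=-W$. Then $v(s-1)\le0$. On $[s-1,i-1]$ we have $a\le1$, and $a\le-\frac12$ with at most $2\ell$ exceptions. Thus

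$$v(s-1+d)\le\min\{d,\ 3\ell-d/2\},\qquad 1\le d\le i-s+1.$$

The positive parts of the right-hand side, summed over all $d\ge1$, give $6\ell^2$. So $y(i+1)\le-W+6\ell^2$, contrary to (11). Hence $y(s)>-W$, and (6) gives $q_{j+1}(s-1)>0$. This proves the claim.

(i) Suppose that $q_j>0$ on $I=[k-\ell'',k+\ell'']\subseteq I_j$ but $y(k)>-(1-\varepsilon)W$. By Lemma 8, $P_{j+1}(\ell')$ holds. Since $|y|\le W$, an interval in $I_{j+1}$ on which $q_{j+1}$ has a fixed strict sign therefore has at most $2\ell'+3b_j$ points.

If $y>-W$ at $\ell''+1$ consecutive points of $I$, then by (6) $q_{j+1}$ is strictly decreasing on $\ell''+2$ points. At most one of them is a zero, so $\ell''+1\le4\ell'+6b_j$, which is false. Hence $I$ contains indices $e_-<k<e_+$ with $y(e_\pm)=-W$.

Let $t$ maximize $y$ on $[e_-,e_+]$. By (10), $y>-W+6\ell^2$ within distance $\ell$ of $t$, so $e_-<t-\ell$ and $t+\ell<e_+$. Also $v(t-1)\ge0\ge v(t)$, so $a(t-1)\le0$. By $P_{j+2}(\ell)$, there is an index $i\in[t-1-\ell,t-1+\ell]$ with $q_{j+2}(i)\ge0$. It satisfies $v(i)\ge-\ell$ and $v(i+1)\le\ell$.

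By (6), $q_{j+1}(i)>0$ or $q_{j+1}(i+1)<0$. In the first case, the claim gives $y(e_-)>-W$. In the second, its time reverse gives $y(e_+)>-W$. Both are contradictions.

(ii) By Lemma 8(ii) at level $j+1$, it suffices to show that the last index $t$ with $\mu_j(t)\ne0$, if there is one, satisfies

$$D:=t-k_0-1-6\ell\le\beta_j/(1-\varepsilon).$$

We may assume $D\ge1$ and $\mu_j(t)>0$. Then $y(t)=W$, $v(t-1)\ge0$, $q_{j+1}(t-1)>0$, and $q_{j+1}$ vanishes from $t$ on.

Suppose that $q_{j+2}<0$ on $[t-1-\ell,t-1]$. Since $v\ge-\ell>-V$ within distance $\ell$ of $t-1$, (6) extends this inequality up to $t-1+\ell$, which is therefore less than $N$. Now $P_{j+2}(\ell)$ gives $a(t-1)>0$, so $v(t)>0$. By (6), $q_{j+2}(t)<0$. Hence $t<N$ and $y(t+1)>W$, which is impossible.

Thus $q_{j+2}(i)\ge0$ for some $i\in[t-1-\ell,t-1]$. On $[t-\ell,t]$ we have $y\ge W-\ell V>-W+6\ell^2$. So (6) gives $q_{j+1}(i)>0$, and (11) holds. The claim with $e=k_0+1$ shows that $q_{j+2}>0$ on $[k_0,t-2-\ell]$. Therefore $a\le-(1-\varepsilon)$ on $[k_0+\ell,t-2-2\ell]$.

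Since $v(t-1-2\ell)\ge-2\ell$ and $1-\varepsilon\ge\frac23$, it follows that

$$v(t-1-5\ell-s)\ge(1-\varepsilon)s,\qquad 0\le s\le D.$$

The velocity bound gives $(1-\varepsilon)D\le V$, and the position bound gives $(1-\varepsilon)D^2/2\le2W$. As $\beta_j=\min\{V,2\sqrt W\}$, the proof is complete. ∎

We can now prove the main result.

**Theorem 10:** Let $n\ge3$ and let Assumption 7 hold. For every sampling time,

$$N^*\le224\max\{b_1,b_2\}+2n.$$

If $G_1=\{0,1\}$, then

$$\lfloor\beta_0\rfloor\le N^*\le\Big(1+\frac{284}{\kappa}\Big)\beta_0+2n,\qquad \beta_0=\frac1{T_s}\min\Big\{\frac{M_1}{M_2},\,2\sqrt{\frac{M_0}{M_2}}\Big\}.$$

Problem 1 is recursively feasible whenever $N_p$ exceeds the applicable upper bound.

*Proof.* Let $n<N\le N^*$ and take the multipliers of Lemma 3. Put $B_p=\max_{j\in G_p}b_j$ and $\ell_{r+1}=0$.

Starting from $P_n(0)$, apply Lemma 8(i) to groups with one element and Lemma 9(i) to groups with two. This yields $P_{\min G_p}(\ell_p)$ with $\ell_p\le20B_p$ for $p=r,\dots,1$. Indeed, the hypothesis of the lemmas is trivial for $p=r$, and for $p<r$ it follows from

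$$2\ell_{p+1}\le40B_{p+1}\le\varepsilon\min_{j\in G_p}b_j.$$

The two lemmas then give $\ell_p\le\frac{10}3B_p$ and $\ell_p\le(\frac{40}3+6)B_p$, respectively.

Next, start from $q_0\equiv0$ and $k_0=n$, and apply parts (ii) for $p=1,\dots,r$. This produces an index from which all $q_j$ vanish. Since some $q_{j+1}(N-1)=\mu_j(N)$ is nonzero,

$$N\le n+r+11\sum_{p\ge2}\ell_p+\sum_{G_p=\{j,j+1\}}\frac{\beta_j}{1-\varepsilon}.$$

The groups with $p\ge2$ contribute at most $221.5\sum_{p\ge2}B_p\le224B_2$ to the two sums. If $G_1=\{0\}$, this proves the first bound. If $G_1=\{0,1\}$, then $B_2\le\min\{b_0,b_1\}/\kappa\le\beta_0/\kappa$ and $1/(1-\varepsilon)\le1+60/\kappa$. This proves the second upper bound, which implies the first.

For the lower bound, let $N=\lfloor\beta_0\rfloor\ge1$. The trajectory with $z_1(k)=(N-k-\frac12)m_2$ and $z_0(N-1)=m_0$ is $(N-1)$-admissible, since $Nm_2\le m_1$ and $N^2m_2/2\le2m_0$. It has $z_2\equiv-m_2$ and still $z_0(N)>m_0$, so its initial state is not in $\mathcal F_N$. ∎

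*Remark 11:* If $\tau_0\ge\dots\ge\tau_{n-1}$ and $\tau_j\ge\kappa^2\tau_{j+2}$ for all $j$, with $\kappa\ge120$, then Assumption 7 holds: cut wherever $\tau_j\ge\kappa\tau_{j+1}$. The numerical constants do not depend on $n$, but they are conservative.

### D. Loss of recursive feasibility

We now show that Theorem 6 has no analogue for $n=4$, and then turn to the group size in Assumption 7.

Both proofs use the following consequence of the Arzelà–Ascoli theorem. Consider infinite trajectories along a sequence $T_s\to0$, with $\xi_0,\dots,\xi_n$ uniformly bounded. Along a subsequence, the linear interpolants of $\xi_0,\dots,\xi_{n-1}$ converge locally uniformly to a function $y$ on $[0,\infty)$ and its derivatives. The derivative $y^{(n-1)}$ is Lipschitz, and each bound on $\xi_j$ passes to $y^{(j)}$.

**Theorem 12:** Let $n=4$, $M_1^3>\frac98M_0^2M_3$ and $M_2^3>3M_0M_3^2$, and let $M_4$ be arbitrary. Then $N^*=\infty$ for all sufficiently small $T_s$.

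*Proof.* First drop the bounds on $\xi_1$ and $\xi_2$, and denote the resulting feasible sets by $\mathcal F'_N$. On infinite admissible trajectories, $\xi_1$ and $\xi_2$ are still bounded uniformly in $T_s\le1$. This follows from

$$\Big|z_0(k+h)-z_0(k)-hz_1(k)-\tbinom h2z_2(k)\Big|\le\tbinom h3m_3$$

with $h=\lceil1/T_s\rceil$ and $h=2\lceil1/T_s\rceil$.

Suppose that, along a sequence $T_s\to0$, we have $\mathcal F'_N=\mathcal F'_\infty$ for some $N\ge1$ depending on $T_s$. Maximize $z_1(0)$ over the $N$-admissible trajectories of the relaxed system. By assumption, some maximizer is admissible for all time. Duality gives multipliers for it with $\mu_1=\mu_2=0$ and $\Lambda(\tilde z)=\tilde z_1(0)$.

Inserting $\tilde z_0(k)=k(k-1)$ gives $\sum_{k\ge2}k(k-1)\mu_0(k)=0$. If $\mu_0$ vanished for $k\ge2$, inserting linear sequences would give $\mu_0(1)=-\mu_0(0)=1$. Then $\xi_1(0)=2M_0/T_s$, which is impossible for small $T_s$. So $\mu_0$ takes both signs on $[2,N]$.

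Let $t_+$ be the last index with $\mu_0(t_+)\ne0$. After a sign change, $\mu_0(t_+)>0$. Let $t_-\ge2$ be the last index with $\mu_0(t_-)<0$. By (4), $q_3$ is positive on $[t_-,t_+-3]$ and zero afterwards, so (7) holds on this interval.

Move the time origin to $t_-$ and pass to a limit in which $(t_+-t_-)T_s\to d\in[0,\infty]$. Scale so that $M_4=1$. The limit function satisfies $|y|\le M_0$, $y(0)=-M_0$, $y'(0)=0$, hence $y''(0)\ge0$, and

$$y'''(s)=\max\{y'''(0)-s,\,-M_3\},\qquad 0\le s<d.$$

Since $y$ is bounded, $d$ is finite. Thus $y(d)=M_0$, $d>0$ and $y'(d)=0$.

Let $g(s)=y(d+s)-y(d-s)$ and $c=-y'''(d)$. Then $g(0)=g'(0)=g''(0)=0$ and $g(d)\ge0$. On $[0,d]$,

$$g'''(s)\le f(s):=\min\{s-c,M_3\}+y'''(d-s),$$

and $f$ is nondecreasing and nonconstant. We show that $\int_0^df\le0$.

- If $y'''>-M_3$ on $[0,d)$, then $y'''(d-s)=s-c$ and $0=y'(d)=dy''(0)+d^3/3-cd^2/2$. Hence $c\ge2d/3$ and $\int_0^df\le d^2-2cd<0$.
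- Otherwise $c=M_3$ and $y'''(s)=-M_3+(p-s)_+$ with $p\le2M_3$. Hence $\int_0^df=\int_0^d[(p-s)_+-(2M_3-s)_+]\,ds\le0$.

The weight $(d-s)^2$ is strictly decreasing, so Chebyshev's integral inequality gives

$$g(d)\le\tfrac12\int_0^d(d-s)^2f(s)\,ds<0,$$

a contradiction. Thus, for small $T_s$, the relaxed system has arbitrarily long admissible trajectories that start, and therefore stay, outside $\mathcal F'_\infty$.

It remains to restore the two bounds. Expand $z_0(k+1+h)-z_0(k-h)$ and $z_0(k+1+h)-2z_0(k+1)+z_0(k+1-h)$. At distance more than $h\ge1$ from both ends of the trajectory, this gives

$$|z_1(k)|\le\frac{m_0}{h+\frac12}+\frac{m_3(h+\frac12)^2}6,\qquad |z_2(k)|\le\frac{4m_0}{h^2}+\frac{m_3h}3.$$

Optimize $h$ separately in the two estimates. As $T_s\to0$, the resulting bounds on $\xi_1$ and $\xi_2$ tend to $(\frac98M_0^2M_3)^{1/3}<M_1$ and $(3M_0M_3^2)^{1/3}<M_2$. For each small $T_s$, deleting a fixed number of steps at both ends therefore leaves arbitrarily long trajectories that satisfy all of (2) and start outside $\mathcal F_\infty$. ∎

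**Theorem 13:** Let $n\ge4$, $0\le j\le n-3$, $(n,j)\ne(4,1)$ and $\kappa\ge1$. Consider the partition into the group $\{j,j+1,j+2\}$ and singletons. There are $\kappa$-separated bounds such that

(i) $N^*=\infty$ for $T_s=1$, if $j\le n-4$;

(ii) $N^*T_s\to\infty$ as $T_s\to0$, if $j=n-3$.

*Proof.* (i) We construct a periodic trajectory from which one can deviate admissibly for any finite time, but not forever.

Let $L\ge5$, and let $w$ be the $L$-antiperiodic sequence with

$$(w(0),\dots,w(L-1))=(-3,-1,1,3,4,\dots,4).$$

On $L$-antiperiodic sequences, $\Delta$ has an inverse of norm at most $L/2$ in the maximum norm. Put $z_i=\Delta^{i-j-3}w$, $y=z_j$ and $v=z_{j+1}$.

From $w(3-k)=-w(k)$ we get $y(6-k)=y(k)$, so $v(3)=-v(2)=v(L+2)$. Since $v$ is strictly convex on $[2,L+3]$, it is negative on $[3,L+2]$. Thus $y$ decreases strictly from $y(3)$ to $y(L+3)=-y(3)$. Choose

$$(m_j,\dots,m_{j+4})=(y(3),\,4L^2,\,4L,\,4,\,2).$$

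Then $b_{j+1}=b_{j+2}=L$ and $b_{j+3}=2$. Since $\Delta^3y=4$ on $[4,L-1]$, we have $8m_j\ge4\lfloor(L-2)/3\rfloor^3$, so $b_j\to\infty$ with $L$. Fix $L$ large. Then choose $m_{j-1},m_{j-2},\dots$ and $m_{j+5},m_{j+6},\dots$ successively so large that they are never attained and the bounds are $\kappa$-separated.

Let $\tilde z$ have the same initial state as $z$. In block $i\ge0$, put $e_i(k)=(-1)^i(\tilde z_j-z_j)(iL+k)$ and $g_i=\Delta^3e_i$. The constraints that are active along $z$ hold for $\tilde z$ exactly when, for all $i$,

$$e_i(3)\le0,\qquad g_i(0)\ge g_i(1)\ge g_i(2)\ge g_i(3),\qquad g_i\le0\text{ on }[4,L-1]. \tag{12}$$

Let $Q_i$ be the quadratic that interpolates $e_i$ at $0,1,2$, and let $c_i=(c_i^0,c_i^1,c_i^2)=(Q_i,\Delta Q_i,\Delta^2Q_i)(3)$. Then $c_0=0$ and $e_i(3)=c_i^0+g_i(0)$. Newton's formula gives

$$c_{i+1}=-Sc_i-\sum_{l=0}^{L-1}g_i(l)\gamma_{L+2-l},$$

where $\gamma_s=(\binom s2,s,1)$ and $Sc=(c^0+Lc^1+\binom L2c^2,\ c^1+Lc^2,\ c^2)$.

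The convex cone $K=\{c:c^0\ge\max(|c^1|,|c^2|)\}$ contains $\gamma_s$ for $s\ge3$. If $c_i\in K$ and (12) holds, then $g_i\le-c_i^0$ on $[0,3]$. So $c_{i+1}$ is a nonnegative combination of these $\gamma_s$ plus the vector

$$c_i^0\,(2L^2+2,\ 4L+2,\ 4)-Sc_i.$$

The first entry of this vector is at least $(\frac32L^2-\frac L2+1)c_i^0\ge(5L+3)c_i^0$. The other two have modulus at most $(5L+3)c_i^0$. Hence $c_{i+1}\in K$ and $c_{i+1}^0\ge2c_i^0$. Moreover, the first block in which $g_i$ does not vanish on $[0,L-1]$ yields $c_{i+1}^0>0$. Every deviation from $z$ that satisfies (12) is therefore unbounded, so $z$ is the only infinite admissible trajectory from its initial state.

Now fix $i_0$ with $i_0L\ge n$, and let $\eta>0$. Put $g_{i_0}(4)=-\eta$, put $g_i=-c_i^0$ on $[0,3]$ for $i>i_0$, and set all other values $g_i(l)$, $0\le l<L$, to zero. This deviation satisfies (12) and is linear in $\eta$. For small $\eta$, it is therefore admissible over any prescribed finite time. Its state at time $(i_0+2)L$ is not in $\mathcal F_\infty$, by the uniqueness just shown. Hence $N^*=\infty$.

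(ii) Here $j\ge2$. Let $E$ be the $1$-antiperiodic $C^2$ function equal to $1-6s^2+4s^3$ on $[0,1]$, and take $(M_j,\dots,M_n)=(1,3,12,24)$. Let $f$ satisfy $|f|\le1$ and $|f'''|\le24$ on $[0,\infty)$, and let it agree with $E$ to second order at $0$. Then $f(1)\le E(1)=-1$, with equality only if $f=E$ on $[0,1]$. Repeating this with alternating signs gives $f=E$.

Let $Y$ be $1$-antiperiodic with $Y^{(j)}=E$. For $i<j$, choose $M_i>\sup|Y^{(i)}|$ so large that the bounds are $\kappa$-separated. Given $T>0$, the function $y(s)=Y(s)+\eta s$ satisfies all bounds on $[0,T+1]$ for some $\eta>0$. Its samples $z_0(k)=y(kT_s)$ are $\lfloor T/T_s\rfloor$-admissible if $nT_s\le1$.

Suppose that $N^*T_s\le T$ along a sequence $T_s\to0$. Then these initial states lie in $\mathcal F_\infty$. In the limit we obtain a function that satisfies all bounds on $[0,\infty)$ and agrees with $y$ to order $n-1$ at $0$. Since $y^{(j)}=E$, its $j$-th derivative must be $E$, so it equals $y$. But $y$ is unbounded. ∎

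*Remark 14:* Call a partition *good* if, for some $\kappa$, all $\kappa$-separated bounds admit an estimate $N^*\le C(1+1/T_s)$ with $C$ independent of $T_s$. Merging adjacent groups preserves separation. Hence Theorems 10 and 13 show that, for $n\ge5$, a partition is good if and only if all its groups have at most two elements. For $n\le3$, every partition is good. For $n=4$, the criterion for $n\ge5$ holds except possibly for the partition $\{0\},\{1,2,3\}$, which we leave undecided.

## V. Numerical Example

We evaluate the formulas for the data of [1]: $T_s=0.05$ s, $M_0=0.052$ m, $M_1=0.109$ m/s and $M_2=0.2276$ m/s². These give $b_0\approx9.54$ and $b_1\approx9.58$. By Proposition 5, the shortest recursively feasible horizon is $N_p=11$, so the condition of [1] is exact for these data.

A jerk bound $M_3=2$ m/s³ gives $b_2=2.276$, and Theorem 6 yields $13\le N^*\le15$. Every $N_p\ge16$ is then recursively feasible. The horizons $11$ and $12$ lose feasibility from some feasible initial state, whatever the cost.

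For $M_3=0.25$ m/s³, Theorem 6 shows that $N_p=73$ suffices. These data also satisfy the inequalities of Theorem 12. If any bound on the fourth derivative is added, no horizon works once $T_s$ is small enough.

## VI. Conclusion

We extended the cost-independent feasibility guarantee of [1] to jerk-limited joints with arbitrary symmetric bounds, and to joints of any order whose time constants form well-separated groups of at most two. From order four on, a sufficient horizon need not exist. It remains to reduce the constants in Theorem 10 and to settle the partition left open in Remark 14. Closed-loop performance was not studied here.
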